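\documentclass[preprint,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\Or}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Smooth oracles of minimal memory for economic predictive control\\ with generic costs and filtered inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

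\begin{abstract}
An oracle is a NARX model that predicts the economic cost of a plant from past inputs and costs. For a generic plant of order $n$, the known continuous models that cover all initial states use $2n+1$ past costs. We prove that $n+1$ suffice if at each step the controller avoids an arbitrarily small fraction of the input set, determined by the last $n$ inputs and costs. The oracle is then smooth, Lipschitz and exact along every trajectory in a given compact set, and it tolerates small measurement errors. This holds for every smooth state-invertible plant and almost every cost in a finite-dimensional family of perturbations of any smooth cost. On an open set of plants and costs, $n$ past costs are not enough, and neither are $2n$ if the inputs are fixed in advance. We also show that a Morse cost alone does not guarantee any memory bound in terms of $n$. Finally, suppose that the input set is convex, that the state-feedback economic controller has a continuous Lyapunov function, and that the start-up phase ends in its domain. Then the oracle-based controller is input-to-state stable with respect to small errors, up to an arbitrarily small offset.
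\end{abstract}

\end{frontmatter}

\section{Introduction}

Economic model predictive control (MPC) selects the inputs of a plant by minimizing its predicted operating cost. Its stability theory is usually developed for a known model and a measured state \cite{Amrit}. Manzano, Mu\~noz de la Pe\~na and Limon \cite{MML} proposed to work with measurements of the cost alone. Their predictor, the \emph{oracle}, is a nonlinear autoregressive model with exogenous inputs (NARX). Their existence theorem \cite[Theorem~1]{MML} concerns smooth state-invertible plants of order $n$ with a Morse cost. It asserts that horizons of at least $2n$ give a continuous oracle that is exact outside a small set of input sequences. Their nominal stability results then assume that the closed loop never generates one of the exceptional sequences.

Results of this kind originate in the theorems of Takens \cite{Takens} and Aeyels \cite{Aeyels}, by which $2n+1$ scalar samples determine the state of a generic autonomous system. Levin and Narendra \cite{LN} and Stark et al.\ \cite{Stark} obtained the same number for generic systems with inputs, and for typical input sequences. Ammar and Vivalda \cite{AV} treated systems with more outputs than inputs, which excludes a scalar cost. For autonomous systems, Bara\'nski, Gutman and \'Spiewak \cite{BGS1,BGS2} lowered the number to $n+1$ by discarding a null set of states. \'Spiewak \cite{Spiewak} proved that the inverse is then pointwise Lipschitz almost everywhere, with a constant that depends on the state. Self-intersections remain, so these results give no uniform error bound.

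The question has a static counterpart. Sontag \cite{Sontag} proved that $2r+1$ generic experiments identify $r$ parameters of an analytic model, and that this number is optimal. The recent preprint \cite{Seq} studies when $r+1$ experiments suffice if only the first $r$ are predetermined. Adaptivity gives much larger savings when arbitrary continuous functionals can be measured \cite{KNU}.

This paper shows that a weak feedback restriction on the inputs removes the self-intersections at memory $n+1$. We call the restriction an \emph{input filter}. It rejects at most a fraction $\epsilon$ of the input set at each step. The results are as follows.
\begin{enumerate}
\item For every smooth state-invertible plant and almost every cost, there is a filter under which $n+1$ past costs give a smooth, Lipschitz and exact oracle. It is valid for all states in a compact set and at all times after the first window (Theorems~\ref{th:main} and~\ref{th:generic}). For analytic data, a Lipschitz constant polynomial in $1/\epsilon$ can be achieved (Proposition~\ref{pr:poly}).
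\item The number $n+1$ is optimal, and inputs fixed in advance may require $2n+1$. Both lower bounds hold on an open set of plants and costs (Theorem~\ref{th:lower}).
\item The filter is a constraint that the controller can enforce, so exactness along the closed loop is proved and need not be assumed. A stabilizing state-feedback design then yields a practically stabilizing oracle-based one (Theorem~\ref{th:iss}).
\end{enumerate}

To our knowledge, this is the first generic reconstruction theorem with fewer than $2n+1$ scalar samples that is uniform over all states. Two features distinguish it from choosing one last experiment adaptively. The windows overlap, so each input must suit $n+1$ of them at once. Moreover, for $n\ge4$ feedback may be needed before the last sample of a window (Remark~\ref{rm:last}).

Our hypothesis on the cost differs from that of \cite{MML}, and some change is unavoidable. The result of \cite{LN} used there holds for almost all systems, and Section~\ref{sec:morse} shows that \cite[Theorem~1]{MML} fails without such a qualification.

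Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:oracle} constructs the filter and the oracle. Sections~\ref{sec:control} and~\ref{sec:practical} treat the closed loop without and with errors. Section~\ref{sec:cases} contains the lower bounds. The appendix covers outputs that depend on the state only.

\subsection*{Notation}
The norm $\|\cdot\|$ is the maximum norm, $\one=(1,\dots,1)$, and smooth means $C^\infty$. A $\mathcal K$-function is continuous, strictly increasing and zero at zero. Finite sets count as countable. A function on a manifold is Morse if its critical points are nondegenerate; they are then isolated, hence countable. ``Null'' and ``almost every'' refer to Lebesgue measure. Fubini's theorem will be applied to projections of locally closed sets, which are $\sigma$-compact and therefore measurable.

\section{Problem formulation}\label{sec:problem}

Consider the plant and the measured cost
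\begin{equation}\label{eq:plant}
x(k+1)=f(x(k),u(k)),\qquad \ell(k)=\ell(x(k),u(k)),
\end{equation}
with $x(k)\in\R^n$ and $u(k)\in\setU\subset\R^m$.

\begin{assumption}\label{as:smooth}
The set $\setU$ is compact and has positive measure. The maps $f$ and $\ell$ are smooth on $\R^n\times\mathcal V$ for an open set $\mathcal V\supset\setU$, and $f(\cdot,u)$ is a diffeomorphism of $\R^n$ for each $u\in\mathcal V$.
\end{assumption}

We write $\mu$ for Lebesgue measure on $\setU$, normalized so that $\mu(\setU)=1$.

\subsection{Stabilizing economic MPC}

Fix a horizon $N$ and a smooth terminal cost $V_f$. The state-feedback controller minimizes
\[
J(x,\hat\vu)=\sum_{j=0}^{N-1}\ell(\hat x(j),\hat u(j))+V_f(\hat x(N))
\]
over $\hat\vu\in\setU^N$, where $\hat x$ solves \eqref{eq:plant} from $\hat x(0)=x$. An input is \emph{$\sigma$-optimal at $x$} if it is the first element of a sequence whose cost exceeds the minimum by at most $\sigma$. The next assumption is used only for the closed-loop results.

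\begin{assumption}\label{as:stab}
The set $\setU$ is convex. There are an equilibrium $(x_s,u_s)$ with $u_s\in\setU$, a continuous function $W\ge0$ vanishing only at $x_s$, a compact level set $\Omega=\{W\le\bar W\}$ with $\bar W>0$, and a $\mathcal K$-function $\rho$ such that
\[
W(f(x,u))-W(x)\le-\rho(\|(x-x_s,u-u_s)\|)
\]
whenever $x\in\Omega$ and $u$ is $0$-optimal at $x$.
\end{assumption}

This is the inequality sought in designs based on strict dissipativity, where $W$ is the rotated optimal cost \cite{Amrit,MML}. By shrinking the convex set $\setU$ towards one of its points $u$, we obtain
\begin{equation}\label{eq:ball}
\mu\{v\in\setU:\|v-u\|\le d\}\ge(d/\diam\setU)^m,\qquad 0<d\le\diam\setU .
\end{equation}

\subsection{Records and input filters}

An oracle with horizons $n_a,n_b$ is a function $\Or(z(k),u(k))$ that predicts $\ell(k)$. Its regressor $z(k)$ consists of the $n_a$ costs and the $n_b$ inputs that precede time $k$.

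A \emph{record} of length $j$ is an element $r=((u_1,y_1),\dots,(u_j,y_j))$ of $(\setU\times\R)^j$, also written $(\vu,\vy)$. There is one record of length zero. Except in Section~\ref{sec:cases} we take $n_a=n_b=n+1$. Thus $z(k)$ is a record of length $n+1$, viewed as a point of $\R^{n_z}$ with $n_z=(m+1)(n+1)$.

\begin{definition}[Input filter]
An input filter of memory $M$ assigns a set $\setU(r)\subseteq\setU$ to each record of length at most $M$, and has a closed graph for each length. A sequence of pairs $(u(k),y(k))$, with arbitrary real $y(k)$, is \emph{filtered} if $u(k)\in\setU(r(k))$ for each $k$, where $r(k)$ consists of the $\min(k,M)$ preceding pairs. The filter has \emph{loss} at most $\epsilon$ if $\mu(\setU(r(k)))\ge1-\epsilon$ whenever the pairs before time $k$ are filtered.
\end{definition}

From each initial state, such a filter rejects a set of input sequences of length $k$ of measure at most $k\epsilon$. Unlike the exceptional set in \cite{MML}, this set depends causally on the measurements.

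\section{The oracle}\label{sec:oracle}

For $\vu\in\setU^j$, let $\phi_\vu(x)$ be the state reached from $x$, and let $H_\vu(x)\in\R^j$ collect the $j$ costs incurred on the way. The \emph{fibre} of a record $r=(\vu,\vy)$ and its regular part are
\[
F(r)=\{x\in\R^n:H_\vu(x)=\vy\},\qquad F^\circ(r)=\{x\in F(r):\rank DH_\vu(x)=j\}.
\]
For $j\le n$, the set $F^\circ(r)$ is empty or a submanifold of dimension $n-j$. For $j=0$ it is $\R^n$.

\begin{assumption}\label{as:cost}
The cost has the following two properties.
\begin{itemize}
\item[(A1)] For all $x\ne x'$, the set $\{u\in\setU:\ell(x,u)=\ell(x',u)\}$ is null. For all $x$ and all $t\ne0$, the set $\{u\in\setU:\nabla_x\ell(x,u)^Tt=0\}$ is null.
\item[(A2)] For $0\le j\le n-1$, almost every $\vu\in\setU^j$ and every $\vy\in\R^j$, the function $\ell(\phi_\vu(\cdot),v)$ is Morse on $F^\circ(\vu,\vy)$ for almost every $v\in\setU$.
\end{itemize}
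\end{assumption}

The case $j=0$ of (A2) is the Morse condition of \cite{MML}, required here only for almost every input. The main results are the next two theorems.

\begin{theorem}[Existence of the oracle]\label{th:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:cost} hold, let $\setX\subset\R^n$ be compact, and let $n_a=n_b=n+1$. For every $\epsilon\in(0,1)$ there are an input filter of memory $n$ and loss at most $\epsilon$, a smooth compactly supported map $\Psi:\R^{n_z}\to\R^n$, and constants $L,\bar w>0$ with the following properties. Put $\Or(z,u)=\ell(\Psi(z),u)$, and consider any trajectory and any $k\ge n+1$ with $x(k-n-1)\in\setX$.
\begin{enumerate}
\item If the pairs $(u(i),\ell(i))$, $i<k$, are filtered, then
\[
x(k)=\Psi(z(k)),\qquad \ell(x(k),u)=\Or(z(k),u)\quad\text{for all }u\in\setU .
\]
\item Suppose instead that the pairs $(u(i),y(i))$, $i<k$, are filtered, where $|y(i)-\ell(i)|\le w\le\bar w$. Then the regressor $\tilde z(k)$ formed from them satisfies
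\[
\|x(k)-\Psi(\tilde z(k))\|\le Lw,\qquad |\ell(x(k),u)-\Or(\tilde z(k),u)|\le Lw\quad\text{for all }u\in\setU .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Genericity]\label{th:generic}
Let $(f,\ell_0)$ satisfy Assumption~\ref{as:smooth}, and let $u^{(1)}$ denote the first coordinate of $u$. Then the cost
\[
\ell(x,u)=\ell_0(x,u)+c(u)^Tx,\qquad c(u)=\sum_{i=0}^{2n}(u^{(1)})^i\,c_i,
\]
satisfies Assumption~\ref{as:cost} for almost every $(c_0,\dots,c_{2n})\in(\R^n)^{2n+1}$.
\end{theorem}

The plant is not perturbed, and no condition is placed on its periodic points. Expressing genericity through a finite-dimensional family of perturbations follows \cite{SYC}.

\subsection{Ambiguous records}

Fix $\setX$. A record $r=(\vu,\vy)$ of length $n+1$ is \emph{ambiguous} if $F(r)\cap\setX$ contains two different points, or a point where $\rank DH_\vu<n$. Let $\setB$ be the set of ambiguous records. Put
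\[
\Gamma(x,\vu)=(\vu,H_\vu(x)),\qquad \mathcal C=\setX\times\setU^{n+1}.
\]

\begin{lemma}\label{lm:inverse}
Under Assumption~\ref{as:smooth}, the set $\setB$ is compact. There is a smooth map $\Psi_*:\R^{n_z}\setminus\setB\to\R^n$ such that $\Psi_*(\Gamma(x,\vu))=\phi_\vu(x)$ whenever $(x,\vu)\in\mathcal C$ and $\Gamma(x,\vu)\notin\setB$.
\end{lemma}

\begin{proof}
The set $\setB$ lies in the compact set $\Gamma(\mathcal C)$, and the records with a rank defect form a compact set. Consider a convergent sequence of records with $H_{\vu_i}(x_i)=H_{\vu_i}(x_i')$ and $x_i\ne x_i'$ in $\setX$. Along a subsequence, $\vu_i\to\vu$, $x_i\to x$, $x_i'\to x'$ and $(x_i-x_i')/\|x_i-x_i'\|\to t$. If $x\neq x'$, the limit fibre contains both points. If $x=x'$, then $DH_\vu(x)t=0$. In either case the limit record is ambiguous.

Now let $z\notin\setB$. If $z\notin\Gamma(\mathcal C)$, the required identity is vacuous near $z$. Otherwise $z=\Gamma(p)$ for a unique $p\in\mathcal C$, and $\Gamma$ is an immersion at $p$. Hence $\Gamma$ has a smooth left inverse on a neighbourhood of $p$. By compactness, that neighbourhood contains every point of $\mathcal C$ whose image is close enough to $z$. Composing the left inverse with $\phi$ gives a smooth map that satisfies the identity near $z$. A partition of unity on $\R^{n_z}\setminus\setB$ joins these local maps.
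\end{proof}

The next lemma contains the main idea. A measurement may fail to raise the rank of $DH_\vu$. After the first such failure, however, the state belongs to a countable set determined by the data. A second failure can then be prevented at all points of that set simultaneously.

\begin{lemma}\label{lm:null}
Let Assumptions~\ref{as:smooth} and~\ref{as:cost} hold. One can assign a null set $\setN(r)\subset\setU$ to each record of length at most $n$ so that the following holds. If a record of length $n+1$ has initial segments $r_j$ and satisfies $u_{j+1}\notin\setN(r_j)$ for $j=0,\dots,n$, then it is not ambiguous.
\end{lemma}

\begin{proof}
For $j\le n-1$, let $E_j\subset\setU^j$ be a Borel null set outside which (A2) holds, with $E_0=\emptyset$. Call $\vu\in\setU^i$, $i\le n-1$, \emph{typical} if $\vu\notin E_i$ and the section of $E_j$ over $\vu$ is null for each $i<j\le n-1$. The empty sequence is typical. By Fubini's theorem, almost every one-step extension of a typical sequence of length less than $n-1$ is typical.

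We maintain three properties of a record $r=(\vu,\vy)$ of length $j\le n$:
\begin{itemize}
\item[(a)] $\vu$ is typical if $j\le n-1$;
\item[(b)] $\rank DH_\vu\ge j-1$ on $F(r)$;
\item[(c)] $S(r)=F(r)\setminus F^\circ(r)$ is countable.
\end{itemize}
They hold for $j=0$. For records that violate them, set $\setN(r)=\emptyset$.

Let $r$ satisfy (a)--(c), and write $g_v=\ell(\phi_\vu(\cdot),v)$. At each $x\in S(r)$ the rank is $j-1<n$, so we can choose $t_x\ne0$ in $\ker DH_\vu(x)$. Since $D\phi_\vu(x)t_x\ne0$, properties (A1) and (c) show that
\[
\setN'(r)=\{v:Dg_v(x)t_x=0\text{ for some }x\in S(r)\}
\]
is null. Any input outside $\setN'(r)$ raises the rank to $j$ at every point of $S(r)$.

Suppose that $j\le n-1$. Let $\setN(r)$ consist of $\setN'(r)$, the inputs $v$ for which $g_v$ is not Morse on $F^\circ(r)$, and those for which the extended sequence violates (a). This set is null. Take $v\notin\setN(r)$, any $y$, and $r'=(r,(v,y))$. Then $F(r')\subseteq F(r)$, and the new rank is at least $j$ on $F(r')$. A point where it equals $j$ lies in $S(r)$ or is a critical point of $g_v$ on $F^\circ(r)$. There are countably many such points, so $r'$ satisfies (a)--(c).

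Suppose that $j=n$. Then $F^\circ(r)$ is discrete, so $F(r)$ is countable. Let $\setN(r)$ consist of $\setN'(r)$ and the inputs $v$ for which $g_v$ is not injective on $F(r)$. This set is null by (A1) and the injectivity of $\phi_\vu$. After any other input, the fibre has at most one point, and the rank at that point is $n$.
\end{proof}

\subsection{Construction of the filter}

Lemma~\ref{lm:null} concerns a single window and gives no distance from $\setB$. We now obtain a uniform distance for all windows.

\begin{lemma}\label{lm:filter}
Let Assumptions~\ref{as:smooth} and~\ref{as:cost} hold. For every $\epsilon\in(0,1)$ there are $\eta>0$ and a filter of memory $n$ and loss at most $\epsilon$ such that any $n+1$ consecutive pairs of a filtered sequence form a record at distance at least $\eta$ from $\setB$.
\end{lemma}

\begin{proof}
We may assume $\setB\ne\emptyset$. Put $\delta=\epsilon/(n+1)$. For $\eta\ge0$, let $B_{n+1}^\eta$ be the set of records of length $n+1$ at distance at most $\eta$ from $\setB$. For $j=n,\dots,0$ and records $r$ of length $j$, define
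\begin{equation}\label{eq:rec}
\begin{aligned}
D_j^\eta(r)&=\{v\in\setU:(r,(v,y))\in B_{j+1}^\eta\text{ for some }y\},\\
B_j^\eta&=\{r:\mu(D_j^\eta(r))\ge\delta\}.
\end{aligned}
\end{equation}

\emph{Step 1: $B_0^\eta$ is empty for some $\eta>0$.} All the sets $B_j^\eta$ are compact, by downward induction. Indeed, $B_j^\eta$ lies in a projection of $B_{j+1}^\eta$, so it is bounded. If $r_i\to r$, then every neighbourhood of $D_j^\eta(r)$ eventually contains $D_j^\eta(r_i)$. Hence $\mu(D_j^\eta(\cdot))$ is upper semicontinuous and $B_j^\eta$ is closed.

The sets increase with $\eta$, and $\bigcap_{\eta>0}B_j^\eta=B_j^0$. This identity is clear for $j=n+1$. If it holds for $j+1$, then compactness in $y$ gives $\bigcap_{\eta>0}D_j^\eta(r)=D_j^0(r)$, and continuity of $\mu$ from above gives it for $j$.

If $r\in B_j^0$ with $j\le n$, then $D_j^0(r)$ is not null. So $r$ extends to a member of $B_{j+1}^0$ by an input outside $\setN(r)$. If the empty record belonged to $B_0^0$, repeating this would produce an ambiguous record that contradicts Lemma~\ref{lm:null}. Thus $B_0^0=\emptyset$. Since there is only one record of length zero, $B_0^\eta=\emptyset$ for some $\eta>0$. Fix this $\eta$.

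\emph{Step 2: overlapping windows.} For $j\le n+1$, let $A_j$ be the set of records of length $j$ in which no block of $i$ consecutive pairs lies in $B_i^\eta$, for any $0\le i\le j$. By Step~1, $A_0$ contains the empty record. Let $r\in A_j$ with $j\le n$, and let $s_i$ be its final segment of length $i$. Each set $D_i^\eta(s_i)$ has measure less than $\delta$. Therefore
\[
\setU'(r)=\setU\setminus\bigcup_{i=0}^jD_i^\eta(s_i)
\]
has measure at least $1-\epsilon$. By \eqref{eq:rec}, $(r,(v,y))\in A_{j+1}$ for all $v\in\setU'(r)$ and all $y$.

\emph{Step 3: closing the graph.} Let $K_j$ be the closure of $A_j$. For $r$ of length $j\le n$, define
\[
\setU(r)=\{v\in\setU:(r,(v,y))\in K_{j+1}\text{ for all }y\in\R\}.
\]
The graph of this map is an intersection of closed sets. If $r\in K_j$, choose $r_i\in A_j$ converging to $r$. Then $\setU(r)$ contains every input that belongs to infinitely many of the sets $\setU'(r_i)$, so $\mu(\setU(r))\ge1-\epsilon$.

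Any block of length $i$ of a member of $K_j$ belongs to $K_i$, because the sets $A_j$ have this property. By induction on time, $r(k)\in K_{\min(k,n)}$ along a filtered sequence, and every window of length $n+1$ lies in $K_{n+1}$. The first fact bounds the loss, and the second gives the distance from $\setB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the filter and the number $\eta$ of Lemma~\ref{lm:filter}, and put $\bar w=\eta/2$. The set
\begin{equation}\label{eq:Z}
Z_\eta=\{z\in\Gamma(\mathcal C):\dist(z,\setB)\ge\eta/2\}
\end{equation}
is compact. Let $\chi$ be a smooth function that equals one on $Z_\eta$ and has compact support disjoint from $\setB$. Define $\Psi=\chi\Psi_*$, extended by zero. Let $L$ be a common Lipschitz constant of $\Psi$ and of the functions $\Or(\cdot,u)$, $u\in\setU$.

In the situation of statement~2, we have $\dist(\tilde z(k),\setB)\ge\eta$ and $\|\tilde z(k)-z(k)\|\le w\le\eta/2$. Hence $z(k)\in Z_\eta$, and Lemma~\ref{lm:inverse} gives $\Psi(z(k))=x(k)$. Both bounds follow. Statement~1 is the case $w=0$.
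\end{proof}

\subsection{Genericity of the assumption}

We use the parametric transversality theorem \cite{GP} in the following form. Let $\Sigma(\theta,p)$ be smooth on an open subset of a product of Euclidean spaces, with surjective derivative at its zeros. Then, for almost every $\theta$, the derivative in $p$ alone is surjective at all zeros of $\Sigma(\theta,\cdot)$. In particular, there are no such zeros if there are more equations than unknowns $p$.

The difficulty in (A2) is that it must hold for every $\vy$. We handle this by testing $j+1$ candidate inputs on the same fibre.

\begin{lemma}\label{lm:tuple}
Let $0\le j<n$, and let $G:\R^n\to\R^j$ and $g_0,\dots,g_j:\R^n\to\R$ be smooth. Consider the system
\begin{equation}\label{eq:tuple}
G(\xi_a)-\vy=0,\qquad \nabla g_a(\xi_a)-DG(\xi_a)^T\nu_a=0,\qquad a=0,\dots,j,
\end{equation}
in the unknowns $\vy,\xi_a,\nu_a$, on the open set where each $DG(\xi_a)$ has rank $j$. Suppose that at some solution each $\xi_a$ is a degenerate critical point of $g_a$ on $G^{-1}(\vy)$. Then the derivative of the system at that solution is not surjective.
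\end{lemma}

\begin{proof}
Write $G_a=DG(\xi_a)$, and let $S_a$ be the Hessian of $g_a-\nu_a^TG$ at $\xi_a$. Degeneracy means that there are $t_a\ne0$ and $s_a\in\R^j$ with $G_at_a=0$ and $S_at_a=G_a^Ts_a$. The components of the linearized system are
\[
P_a=G_a\dot\xi_a-\dot\vy,\qquad Q_a=S_a\dot\xi_a-G_a^T\dot\nu_a .
\]
Since $S_a$ is symmetric, $t_a^TQ_a-s_a^TP_a=s_a^T\dot\vy$. The $j+1$ vectors $s_a\in\R^j$ satisfy a nontrivial relation $\sum_a\beta_as_a=0$. Thus $\sum_a\beta_a(t_a^TQ_a-s_a^TP_a)=0$ is a nontrivial linear relation on the image of the derivative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
By Lagrange interpolation, $c$ can be prescribed freely at up to $2n+1$ inputs with distinct first coordinates. Almost every tuple of inputs has distinct first coordinates.

\emph{Property (A1).} Fix such a tuple $v_0,\dots,v_{2n}$. The equations $\ell(x,v_a)=\ell(x',v_a)$, on the set $x\ne x'$, have surjective derivative in $c$. There are $2n+1$ equations in $2n$ unknowns, so for almost every $c$ they have no solution. This is the classical count of \cite{Aeyels,Sontag}. By Fubini's theorem, for almost every $c$ they have no solution for almost every tuple. If $\ell(x,\cdot)=\ell(x',\cdot)$ on a set $D$ of positive measure for some $x\neq x'$, then every tuple in $D^{2n+1}$ would give a solution. This is a contradiction. The same argument applies to the equations $\nabla_x\ell(x,v_a)^Tt=0$ on the set $t\ne0$.

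\emph{Property (A2).} Fix $j\le n-1$, $\vu\in\setU^j$ and $v_0,\dots,v_j$, where all $2j+1$ inputs have distinct first coordinates. Consider \eqref{eq:tuple} with
\[
G=H_\vu\circ\phi_\vu^{-1},\qquad g_a=\ell(\cdot,v_a).
\]
Variations of the points $\xi_a$ change the first group of equations arbitrarily. Variations of $c$ that vanish at the inputs in $\vu$ leave $G$ unchanged and change the second group arbitrarily. So the derivative in $c$ and the unknowns together is surjective.

Transversality, Lemma~\ref{lm:tuple} and Fubini's theorem now give the following for almost every $c$ and almost every $\vu$. For almost every $(v_0,\dots,v_j)$, there is no $\vy$ such that all the $g_a$ have degenerate critical points on the regular part of $G^{-1}(\vy)$. If for some $\vy$ the Morse property failed on a set $D$ of inputs of positive measure, then $D^{j+1}$ would contradict this. Finally, $\phi_\vu$ maps $F^\circ(\vu,\vy)$ diffeomorphically onto the regular part of $G^{-1}(\vy)$.
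\end{proof}

\section{Oracle-based economic predictive control}\label{sec:control}

Once the regressor determines the state, it also determines the cost $J$ of every future input sequence. Only the input actually applied has to be restricted. Throughout this section and the next we take $\setX\supseteq\Omega$. We say that the \emph{start-up succeeds} if $x(0),\dots,x(n)\in\setX$ and $x(n+1)\in\Omega$.

We first record a standard robustness property.

\begin{lemma}\label{lm:subopt}
Under Assumptions~\ref{as:smooth} and~\ref{as:stab}, there is a $\mathcal K$-function $\gamma$ such that
\begin{equation}\label{eq:iss}
W(f(x,u))-W(x)\le-\rho(\|(x-x_s,u-u_s)\|)+\gamma(\sigma)
\end{equation}
whenever $x\in\Omega$ and $u$ is $\sigma$-optimal at $x$. Moreover, for each $d>0$ there are $\sigma_d>0$ and $T_d$ with the following property. As long as its inputs are $\sigma_d$-optimal, a trajectory starting in $\Omega$ remains in $\Omega$, and after $T_d$ steps it satisfies $\|(x-x_s,u-u_s)\|\le d$.
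\end{lemma}

\begin{proof}
The pairs $(x,u)$ with $x\in\Omega$ and $u$ $\sigma$-optimal form compact sets, which decrease to the set of $0$-optimal pairs as $\sigma\downarrow0$. Hence the largest violation of Assumption~\ref{as:stab} on these sets is bounded, nondecreasing in $\sigma$, and tends to zero with $\sigma$. It is therefore dominated by a $\mathcal K$-function.

Put $a=\min(\bar W,\rho(d)/2)$. Let $b>0$ be a lower bound of $\rho(\|x-x_s\|)$ on $\Omega\cap\{W\ge a/2\}$, and choose $\sigma_d$ with $\gamma(\sigma_d)\le\min(a,b)/2$. If $W\ge a/2$, then $W$ decreases by at least $b/2$. Otherwise its next value is at most $a$. So $\Omega$ is invariant, and $W\le a$ after $T_d=\lceil2\bar W/b\rceil$ steps. From then on, \eqref{eq:iss} gives $\rho(\|(x-x_s,u-u_s)\|)\le3a/2\le\rho(d)$.
\end{proof}

With exact data the filter need not be computed, because a vanishing random perturbation can replace it. Let $\kappa(x)$ be the lexicographically smallest $0$-optimal input at $x$, which is a Borel function of $x$. Extend $\Psi_*$ by zero on $\setB$. Draw $u(0),\dots,u(n)$ independently and uniformly from $\setU$. For $k\ge n+1$, given the past, draw $u(k)$ uniformly from the points of $\setU$ within distance $d_k$ of $\kappa(\Psi_*(z(k)))$.

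\begin{theorem}\label{th:nominal}
Let Assumptions~\ref{as:smooth}--\ref{as:cost} hold. There is $\bar d>0$ such that, if $0<d_k\le\bar d$ and $d_k\to0$, the following holds for every initial state. Almost surely on the event that the start-up succeeds, $\Psi_*(z(k))=x(k)$ for all $k\ge n+1$, and $(x(k),u(k))\to(x_s,u_s)$. In particular, the average cost converges to $\ell(x_s,u_s)$.
\end{theorem}

\begin{proof}
Fix $k\ge n+1$. By \eqref{eq:ball}, the $n+1$ inputs in $z(k)$ have conditional densities bounded by a constant $C_k$ with respect to $\mu$. Start the filter of Lemma~\ref{lm:filter} at time $k-n-1$. The probability that it rejects one of these inputs is at most $(n+1)C_k\epsilon$, and otherwise $z(k)\notin\setB$. Since $\epsilon$ is arbitrary, almost surely $z(k)\notin\setB$ for all $k$.

Let $\Lambda$ be a Lipschitz constant of $J$ in $\hat\vu$ on $\Omega\times\setU^N$. Choose $\bar d\le\diam\setU$ with $\Lambda\bar d\le\sigma_1$. By induction, Lemmas~\ref{lm:inverse} and~\ref{lm:subopt} show that $\Psi_*(z(k))=x(k)\in\Omega$ and that $u(k)$ is $\Lambda d_k$-optimal. For each $d>0$ the inputs are eventually $\sigma_d$-optimal, which gives convergence.
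\end{proof}

\section{Practical viability of the controller}\label{sec:practical}

The map $\Psi_*$ may be arbitrarily ill conditioned near $\setB$, so errors call for the filter itself. Steering a predictive controller away from poorly observable trajectories is an established idea \cite{Bohm}. Here the constraint is always feasible, and it removes as little of the input set as desired.

Suppose that the costs are measured with errors of at most $w$. Let $\hat J$ be a continuous predictor such that
\[
|\hat J(z,\hat\vu)-J(\Psi(z),\hat\vu)|\le w\qquad\text{on }\R^{n_z}\times\setU^N .
\]
When $V_f=0$, it estimates the sum of the next $N$ costs from inputs and past costs. For $k\le n$ apply any filtered input. For $k\ge n+1$ apply the first element of a solution of
\begin{equation}\label{eq:mpc}
\min_{\hat\vu\in\setU^N}\hat J(\tilde z(k),\hat\vu)\qquad\text{subject to}\quad\hat u(0)\in\setU(\tilde r(k)),
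\end{equation}
where $\tilde r(k)$ and $\tilde z(k)$ are formed from the measured costs. Let $z_s$ be the regressor of the equilibrium $(x_s,u_s)$.

\begin{theorem}\label{th:iss}
Let Assumptions~\ref{as:smooth}--\ref{as:cost} hold. There is $C_0>0$ such that, for each sufficiently small $\epsilon$, one can choose the filter and $\Psi$ of Theorem~\ref{th:main} and constants $C_\epsilon,w_\epsilon>0$ with the following properties. Suppose that $w\le w_\epsilon$ and that the start-up succeeds.
\begin{enumerate}
\item For all $k\ge n+1$, problem \eqref{eq:mpc} has a solution, $x(k)\in\Omega$, and the closed loop satisfies \eqref{eq:iss} with $\sigma=C_0\epsilon^{1/m}+C_\epsilon w$.
\item If also $z_s\notin\setB$, there is a time $T$, independent of the trajectory, from which the filter constraint can be dropped. The state then remains in $\Omega$, and \eqref{eq:iss} holds for $k\ge T$ with $\sigma=C_\epsilon w$.
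\end{enumerate}
\end{theorem}

Thus $W$ is an input-to-state Lyapunov function on $\Omega$, in the sense of \cite{JW}. The offset in statement~1 is arbitrarily small, and there is none in statement~2.

\begin{proof}
The feasible set is compact and nonempty, so a solution exists. Suppose inductively that the states up to time $k$ lie in $\setX$ and that $x(k)\in\Omega$. Take $w_\epsilon\le\bar w$. Since $\Psi$ is bounded and $J$ is smooth, Theorem~\ref{th:main} gives a constant $C_\epsilon$ such that
\begin{equation}\label{eq:Jerr}
|\hat J(\tilde z(k),\hat\vu)-J(x(k),\hat\vu)|\le C_\epsilon w/2\qquad\text{for all }\hat\vu\in\setU^N .
\end{equation}
By \eqref{eq:ball} and compactness, each point of $\setU$ is within distance $\epsilon^{1/m}\diam\setU$ of $\setU(\tilde r(k))$. Changing the first element of a minimizer of $J(x(k),\cdot)$ therefore makes it feasible at an extra cost of at most $C_0\epsilon^{1/m}$, where $C_0=\Lambda\diam\setU$. Together with \eqref{eq:Jerr}, this shows that $u(k)$ is $\sigma$-optimal for $\sigma=C_0\epsilon^{1/m}+C_\epsilon w$. Choose $\epsilon$, and then $w_\epsilon$, so that $\sigma\le\sigma_1$. Lemma~\ref{lm:subopt} closes the induction and proves statement~1.

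For statement~2, put $\Delta=\min(1,\dist(z_s,\setB))>0$. Choose $d$ so small that any $n+1$ consecutive pairs $(x,u)$ within distance $d$ of $(x_s,u_s)$ give a regressor within $\Delta/2$ of $z_s$. In the construction of $\Psi$, decrease $\eta$ if necessary so that $\eta\le\Delta$. These regressors then lie in the set $Z_\eta$ of \eqref{eq:Z}, so \eqref{eq:Jerr} holds for them whether or not the inputs are filtered. Require also $\sigma\le\sigma_d$, and put $T=T_d+2(n+1)$. By Lemma~\ref{lm:subopt}, the regressor $z(T)$ is of this kind. The unconstrained minimizer is then $C_\epsilon w$-optimal, hence $\sigma_d$-optimal, so the next regressor is also of this kind. Induction completes the proof.
\end{proof}

A smaller loss may require a larger Lipschitz constant. For analytic plants the growth is at most polynomial.

\begin{proposition}\label{pr:poly}
In Theorem~\ref{th:main}, suppose also that $f$ and $\ell$ are real analytic and that $\setX$ and $\setU$ are semialgebraic. Then there are $b,C>0$, independent of $\epsilon$, such that both conclusions hold with $\bar w\ge\epsilon^b/C$ and $L\le C\epsilon^{-b}$, for a map $\Psi$ that is bounded and Lipschitz (not necessarily smooth or compactly supported).
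\end{proposition}

\begin{proof}
We use three facts about sets definable in $\R_{\rm an}$, the structure of globally subanalytic sets \cite{DM}. They are closed under first-order definitions. The members of a definable family have a uniformly bounded number of connected components. A positive definable function of $d>0$ lies between $d^b$ and $d^{-b}$ for some $b$ and all small $d$.

In \eqref{eq:rec}, replace the condition $\mu(D_j^\eta(r))\ge\delta$ by the condition that the set contains a closed cube of side $d$. This gives sets $\hat D_j^{\eta,d}(r)$ and $\hat B_j^{\eta,d}$, which form definable families.

Let $D$ be one of the sets $\hat D_j^{\eta,d}(r)$, and suppose that it contains no such cube. Put
\[
D^i=\{u:u+[0,d]^i\times\{0\}^{m-i}\subseteq D\},
\]
so that $D^0=D$ and $D^m=\emptyset$. On a line parallel to the $i$th axis, $D^{i-1}$ has a uniformly bounded number of components. Each loses length at most $d$ in passing to $D^i$. Hence $\mu(D)\le C_1d$ for a uniform constant $C_1$.

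Downward induction on $j$ now gives two inclusions:
\[
\hat B_j^{\eta,d}\subseteq B_j^\eta\quad\text{if }\delta=d^m/\vol\setU,\qquad
B_j^\eta\subseteq\hat B_j^{\eta,d}\quad\text{if }\delta>C_1d .
\]
Step~1 of Lemma~\ref{lm:filter} is valid for any $\delta>0$. By the first inclusion, the definable function $d\mapsto\sup\{\eta\le1:\hat B_0^{\eta,d}=\emptyset\}$ is therefore positive, so it is bounded below by a power of $d$. By the second inclusion with $d=\delta/(2C_1)$, Lemma~\ref{lm:filter} holds with $\eta$ equal to a fixed power of $\epsilon$, for all small $\epsilon$.

The best Lipschitz constant of $\Psi_*$ on $Z_\eta$ is finite by the proof of Theorem~\ref{th:main}. It is a definable function of $\eta$, because on $Z_\eta$ the map $\Psi_*$ is determined by $\Gamma$ and $\phi$. So it is at most a power of $1/\eta$. Extend each coordinate of $\Psi_*|_{Z_\eta}$ with the same Lipschitz constant, and truncate the result to a fixed box that contains $\phi_\vu(x)$ for all $(x,\vu)\in\mathcal C$. The proof of Theorem~\ref{th:main} applies to this map $\Psi$. Larger values of $\epsilon$ are covered by increasing $C$.
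\end{proof}

\section{Case studies}\label{sec:cases}

The following examples show which parts of Theorem~\ref{th:main} cannot be relaxed. The lower bounds apply to arbitrary oracles, continuous or not.

\subsection{A Morse cost}\label{sec:morse}

Fix an integer $K\ge1$, and take $n=m=1$, $\setU=[-1,1]$ and
\[
f(x,u)=x/2+u,\qquad \ell(x,u)=u^2-\cos(\omega x),\qquad\omega=2^{K+1}.
\]
The cost is bounded and Morse in $x$, and $\setX=[-2,2]$ is invariant. Any $K$ inputs map $\setX$ onto an interval of length $8/\omega$, which contains two consecutive multiples of $\pi/\omega$. The costs at these two states differ by $2$. At all earlier times the two trajectories differ by a multiple of $2\pi/\omega$, so their costs agree.

Consequently, for every input sequence, an oracle with $n_a,n_b\le K$ has an error of at least $1$ on some trajectory. With $K=2$, this contradicts both assertions of \cite[Theorem~1]{MML} as stated there.

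\subsection{Optimality of the memory}

Let $\setU$ be as in Assumption~\ref{as:smooth}, let $\setX=[-5,5]^n$, and put
\[
f_0(x,u)=(x_2,\dots,x_n,2x_1),\qquad\ell_0(x,u)=q(x_1),\qquad q(s)=s^2+s(s^2-1)(s^2-4).
\]
Call two trajectories in $\setX$ \emph{$j$-confusable at time $k$} if they have the same inputs and the same costs at times $k-j,\dots,k-1$, the same inputs at all earlier times, and costs at time $k$ that differ by more than $1$ for every $u(k)$. An oracle with $n_a\le j$ and $n_b\le k$ cannot be exact on both.

\begin{theorem}\label{th:lower}
Let $(f,\ell)$ satisfy Assumption~\ref{as:smooth} and be sufficiently $C^1$-close to $(f_0,\ell_0)$ on $[-10,10]^n\times\setU$.
\begin{enumerate}
\item For every $k\ge n$ there is $\epsilon>0$ such that every filter of loss at most $\epsilon$, whatever its memory, admits two filtered trajectories that are $n$-confusable at time $k$.
\item For every $k\ge2n$, every input sequence produces two trajectories that are $2n$-confusable at time $k$.
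\end{enumerate}
\end{theorem}

By Theorem~\ref{th:generic}, pairs satisfying Assumption~\ref{as:cost} are dense in this neighbourhood. For these pairs, $n+1$ is exactly the least $n_a$ for which Theorem~\ref{th:main} holds, however large $n_b$ is. Even a single input sequence fixed in advance requires $n_a\ge2n+1$.

\begin{proof}
The inverse of $f_0$ is nonexpansive, and its $n$th power is multiplication by $1/2$. On $\setX$, the inverse of $f(\cdot,u)$ is uniformly close to it. Hence, from $[-3,3]^n$, any $n$ backward steps remain in $\setX$ and end in $[-3,3]^n$. All backward trajectories from this cube therefore remain in $\setX$. We also have
\begin{gather*}
q(\pm1)=1,\qquad q(\pm2)=4,\qquad q(\pm4)=16\pm720,\\
q'(1)=-4,\qquad q'(-1)=-8,\qquad q'(2)=28,\qquad q'(-2)=20 .
\end{gather*}

\emph{Statement 1.} For $\vu\in\setU^n$, the map $H_\vu$ is $C^1$-close to $(q(x_1),\dots,q(x_n))$ near $\pm2\cdot\one$. The latter is a local diffeomorphism at both points and takes the same value there. By the inverse function theorem, there are a small fixed cube $Q$ around $2\cdot\one$ and embeddings $\tau_\vu$ of $Q$ into a small neighbourhood of $-2\cdot\one$, depending smoothly on $\vu$, with $H_\vu\circ\tau_\vu=H_\vu$.

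Fix $k$ inputs, the last $n$ of which form $\vu$. Consider the trajectories that pass through $\xi\in Q$ and $\tau_\vu(\xi)$ at time $k-n$. Their costs at time $k$ are close to $q(4)$ and $q(-4)$, so they are $n$-confusable. Their initial states are injective functions of $\xi$, with Jacobian determinants at least some $c_k>0$ in absolute value, uniformly in the inputs.

The pairs of an initial state and an input sequence that the filter rejects have measure at most $k\epsilon\vol\setX$ in $\setX\times\setU^k$. Hence the set of points of $Q\times\setU^k$ for which one of the two trajectories is rejected has measure at most $2k\epsilon\vol\setX/c_k$. For small $\epsilon$ this is less than $\vol Q$, so some pair is filtered.

\emph{Statement 2.} For the unperturbed pair and $\vu\in\setU^{2n}$, the equation $H_\vu(\xi)=H_\vu(\xi')$ consists of $n$ copies of
\[
q(s)-q(s')=0,\qquad q(2s)-q(2s')=0 .
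\]
At the solution $(s,s')=(1,-1)$, the Jacobian determinant is $(-4)(-40)-8\cdot56=-288\ne0$. So the solution $(\xi,\xi')=(\one,-\one)$ persists under small $C^1$ perturbations, uniformly in $\vu$. Place the perturbed solution at time $k-2n$. The two costs at time $k$ are again close to $q(4)$ and $q(-4)$.
\end{proof}

\begin{remark}[Feedback in the last step only]\label{rm:last}
For $n\ge4$, consider
\[
H(x)=(x_1^2+x_2x_3,\;x_2^2+x_1x_4,\;x_3,\dots,x_n).
\]
The Schur complement of the lower identity block of $DH$ is a $2\times2$ matrix with entries $2x_1,x_3,x_4,2x_2$. It is a submersion of $x$ and vanishes at the origin. Every map that is $C^2$-close to $H$ therefore has a point of rank $n-2$ near the origin. Take the plant $f_0$, and define the cost near the first $n$ points of the orbit of $\one$, which are distinct, so that the first $n$ costs from $\one+x$ are $H(x)$. For all $C^2$-close pairs and any $n$ predetermined inputs, some initial state then produces an ambiguous record, whatever input is chosen last.
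\end{remark}

\subsection{Unrestricted inputs}

A longer memory cannot replace the filter, even for generic costs.

\begin{proposition}
Let $n=m=1$ and $\setU=[-1,1]$. Let $(f,\ell)$ satisfy Assumption~\ref{as:smooth} and be sufficiently $C^1$-close to $(2x+u,\,x^2)$ on $[-4,4]\times\setU$. Then every oracle, with any finite horizons, has an error of at least $1/4$ on some trajectory in $[-1,1]$.
\end{proposition}

\begin{proof}
Call a pair of states $(a,a')$ balanced if $0<|a-a'|\le1$ and $|a+a'|\le1$. Both states then lie in $[-1,1]$. Their preimages $b(u),b'(u)$ under $f(\cdot,u)$ are distinct and close to $(a-u)/2$ and $(a'-u)/2$. The quotient
\[
\frac{\ell(b(u),u)-\ell(b'(u),u)}{b(u)-b'(u)}
\]
is continuous in $u$ and uniformly close to $b(u)+b'(u)$, hence to $(a+a')/2-u$. It changes sign on $\setU$, so it vanishes at some $u$. For this input the two preimages have equal costs. Their sum is close to zero and their distance is at most slightly more than $1/2$, so they are balanced. Iterating backwards from $(1,0)$ gives arbitrarily long identical records, followed by costs that differ by more than $1/2$.
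\end{proof}

\section{Conclusion}

For a smooth state-invertible plant of order $n$ and a generic cost, $n+1$ past costs give a smooth and exact oracle on any compact set of states. The controller only has to avoid an arbitrarily small, measurement-dependent fraction of the inputs. In general this memory cannot be shortened, and the restriction can be neither dropped nor fixed in advance. Under Assumption~\ref{as:stab}, and after a successful start-up, the resulting controller is practically stable and tolerates small errors.

Like the theorem of \cite{MML}, these are existence results. The filter and the oracle are constructed from $f$ and $\ell$, and we have not bounded the amount of data needed to learn them.

\appendix
\section{NARX models for outputs without feedthrough}

A cost that depends only on the state cannot satisfy (A1) when $n\ge2$. Such outputs, which are the ones considered in \cite{LN}, can be treated by shifting time. Let $y(k)=h(x(k))$ be read before $u(k)$ is chosen, and put $\ell(x,u)=h(f(x,u))$. Then $z(k)$ consists of $y(k),\dots,y(k-n)$ and the preceding $n+1$ inputs. The next result shows that Theorem~\ref{th:main} applies to this regressor when $h$ alone is perturbed.

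\begin{proposition}
Let $f$ and $\setU$ be as in Assumption~\ref{as:smooth}, and suppose that
\begin{itemize}
\item[(P1)] for all $x,x'$, the set $\{u\in\setU:f(x,u)=x'\}$ is null;
\item[(P2)] for $1\le j\le n-1$ and almost every $\vu\in\setU^j$, the map $\phi_\vu$ has countably many fixed points.
\end{itemize}
Let $h_0$ be smooth and $h=h_0+p$. Then $\ell=h\circ f$ satisfies Assumption~\ref{as:cost} for almost every polynomial $p$ on $\R^n$ of degree at most $2(n+2)^2$.
\end{proposition}

\begin{proof}
By Hermite interpolation, the values and gradients of $p$ can be prescribed at any $(n+2)^2$ distinct points. Write $f_v=f(\cdot,v)$.

\emph{Step 1: separation.} For a tuple $v_0,\dots,v_{2n}$, consider separately the three systems
\[
h(f_{v_a}(x))=h(f_{v_a}(x')),\qquad
D(h\circ f_{v_a})(x)\,t=0,\qquad
h(f_{v_a}^{-1}(e))=s .
\]
Their unknowns are $(x,x')$ with $x\ne x'$, $(x,t)$ with $t\ne0$, and $(e,s)$, respectively. Restrict each system to the open set where the points at which $h$ is evaluated are distinct. Each has $2n+1$ equations, at most $2n$ unknowns, and surjective derivative in $p$. By (P1), for fixed values of the unknowns the evaluation points are distinct for almost every tuple. The argument for (A1) in Theorem~\ref{th:generic} therefore applies. For almost every $p$ it gives (A1), together with
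\begin{equation}\label{eq:a1}
\mu\{v:h(f_v^{-1}(e))=s\}=0\qquad\text{for all }e,s .
\end{equation}
The case $j=0$ of (A2) holds because $h$ is Morse for almost every $p$, by Sard's theorem.

\emph{Step 2: returning trajectories.} Let $1\le j\le n-1$, $\vu\in\setU^j$ and $G=H_\vu\circ\phi_\vu^{-1}$. Let $R(\xi)$ consist of $\xi$ and its $j-1$ predecessors along $\vu$. The components of $G(\xi)$ are the values of $h$ at these states, and the last one is $h(\xi)$. Put
\[
\Pi(v)=\{\xi:f_v(\xi)\in R(\xi)\}.
\]
Each point of $\Pi(v)$ is fixed by $\phi_{(v,u_{i+1},\dots,u_j)}$ for some $1\le i\le j$. By (P2), $\Pi(v)$ is countable for almost every $(\vu,v)$. By (P1), the sets $\Pi(v)$ and $\Pi(v')$ are then disjoint for almost every $(\vu,v,v')$. Disjoint countable sets have disjoint images under $h$ for almost every $p$. By Fubini's theorem, for almost every $p$ and $\vu$ the images are disjoint for almost every $(v,v')$, and so
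\begin{equation}\label{eq:a2}
\mu\{v:s\in h(\Pi(v))\}=0\qquad\text{for all }s .
\end{equation}

\emph{Step 3: the Morse property.} Consider \eqref{eq:tuple} with $g_a=h\circ f_{v_a}$. Restrict it to the open set where the points $f_{v_a}(\xi_a)$ are distinct and lie outside $\bigcup_bR(\xi_b)$. At most $n^2$ evaluation points occur. Variations of $p$ with zero value and gradient on that union leave the first group of equations unchanged, and they change the second group arbitrarily. Variations of the $\xi_a$ change the first group arbitrarily. By transversality and Lemma~\ref{lm:tuple}, for almost every $p$, $\vu$ and $(v_0,\dots,v_j)$, the restricted system has no solution in which all the critical points are degenerate.

Fix $p$ and $\vu$ for which this holds for almost every tuple, and for which \eqref{eq:a1} and \eqref{eq:a2} hold. Suppose that for some $\vy$ the Morse property fails on a set of inputs of positive measure. The pairs $(v,\xi)$ of an input and a degenerate critical point form a $\sigma$-compact set. Some compact part of it projects onto a set $D$ of positive measure, and taking the lexicographic minimum gives a Borel selection $\xi(v)$, $v\in D$.

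Put $e(v)=f_v(\xi(v))$, and note that $h(\xi(v))=y_j$. By \eqref{eq:a2}, $e(v)\notin R(\xi(v))$ for almost every $v\in D$. By \eqref{eq:a1}, $e(\cdot)$ takes each value only on a null set. Hence, for almost every tuple in $D^{j+1}$, the points $e(v_a)$ are distinct and lie outside all the finite sets $R(\xi(v_b))$. These tuples give solutions of the restricted system with all critical points degenerate, which is a contradiction.
\end{proof}

The lower bounds carry over to this setting. For $h(x)=q(x_n/2)$ we have $h\circ f_0=\ell_0$. Adding a small nonzero multiple of $u^{(1)}$ to the last component of $f_0$ gives a plant that satisfies (P1) and (P2), and Theorem~\ref{th:lower} applies to it for every output close to $h$.

\end{document}
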